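# When Do Difficult Examples Hurt Unsupervised Contrastive Learning? Exact Errors and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding examples near class boundaries can improve contrastive learning. Zhang, Cui, Li and Wang (2026) explain this with a similarity graph, on which they bound the linear probing error by a quantity larger than $12\delta$, where $\delta$ is the labeling error. We replace their bound by an optimal one. With $K$ classes and $k$ features, the error is at most $\delta$ for $k>K$ and at most $(1+2\kappa)\delta$ for $k=K$. Here $\kappa<1$ is the fraction of difficult examples times their relative difficulty, and neither constant can be lowered. We then let the similarities of difficult pairs vary arbitrarily within their range, and give matching upper and lower bounds on the resulting damage. With many classes, difficult examples can occupy $(1+o(1))K^2\kappa^2/4$ feature dimensions, and no more. In particular, a fraction of order $K^{-1/2}$ of difficult examples can reduce every optimal $K$-dimensional representation to chance accuracy on the easy examples, while removing them restores perfect accuracy.

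## 1 Introduction

Contrastive learning trains an encoder without labels by pulling together augmented views of the same input (Chen et al., 2020). Training examples are not equally useful for this purpose. Joshi and Mirzasoleiman (2023) found that the examples most valuable to supervised learning can often be dropped at no cost. Zhang et al. (2026) observed on several benchmarks that dropping these *difficult examples* can even raise accuracy.

To explain the observation, Zhang et al. study a graph with $r+1$ classes of $n$ views each, of which $n_d$ per class are difficult. Same-class pairs have similarity $\alpha$, difficult pairs from different classes have similarity $\gamma$, and all other pairs have similarity $\beta$. Their main result, their Theorem 3.4, states that for $r+1\le k<n_d+r+1$ the linear probing error satisfies

$$
\mathcal E\le \frac{4\delta}{1-\frac{(1-\alpha)+r(\gamma-\beta)}{(1-\alpha)+n\alpha+nr\beta+n_dr(\gamma-\beta)}}+8\delta. \tag{1}
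$$

They compare (1) with the bound for $\gamma=\beta$. A larger upper bound, however, does not imply a larger error. This leaves a question open:

> *By how much do difficult examples actually increase the error of contrastive learning, and when?*

We answer it by studying the learned features directly. Difficult examples create eigenvectors that carry no class information. In the model above they do no harm to the representation until such an eigenvector pushes a class direction out of the $k$ available dimensions. The problem therefore becomes one of counting eigenvectors, and the count can be carried out for arbitrary similarities between difficult examples.

Our contributions are the following.

- We find the exact worst-case class error of loss minimizers, for every $k$, on a family of graphs that contains the model above (Theorem 3.2).
- We improve (1) to $\delta$ for $k\ge r+2$ and to $(1+2\kappa)\delta<3\delta$ for $k=r+1$, with optimal constants (Theorem 3.3). Labels that do not follow the classes of the graph are treated in Theorem 3.4.
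- For arbitrary similarities in $[\beta,\gamma]$ between difficult pairs, we determine how many dimensions they can consume. The answer is tight up to an absolute constant, and asymptotically exact for many classes (Theorems 3.5 and 3.6, Corollary 3.7).
- We deduce that sample removal and margin tuning can reduce the actual error on easy examples from chance level to zero (Section 4).

## 2 Difficult Examples Can Erase the Classes: A Numerical Example

Take $1000$ classes with $\alpha=0.5$, $\beta=0.2$ and $\gamma=0.35$. Let $n_d=242{,}304$ and $n=5n_d$. The table gives the error on the *easy* examples of the best linear probe, for the worst minimizer of the spectral contrastive loss. The entries are exact consequences of the theorems below (see Appendix B.2).

| Training graph | $k=1000$ | $1001\le k\le1894$ |
|---|---|---|
| Difficult examples removed | 0 | 0 |
| Every difficult pair has similarity $\gamma$ | 0.1% | 0 |
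| About half of them, suitably chosen, have $\gamma$, and the rest have $\beta$ | 99.9% | 99.9% |

The second row is the model of Zhang et al., where one extra dimension repairs all the damage. The third graph is obtained from the second by *lowering* some cross-class similarities, yet all of its minimizers perform at chance. So the harm depends on how the difficult pairs are arranged, as well as on how similar they are.

## 3 Theoretical Characterization of When Difficult Examples Hurt

Section 3.1 fixes notation and Section 3.2 describes the graphs. Section 3.3 treats graphs that are symmetric in the classes, and Section 3.4 treats the general case. Proofs are in Appendix B.

### 3.1 Preliminaries

**Notations.** There are $K=r+1\ge2$ classes. The set of views is $\mathcal X=[K]\times[n]$, and the view $x=(i,a)$ has class $y(x)=i$. It is *difficult* if $a\le n_d$ and *easy* otherwise, where $1\le n_d<n$. We put $n_e=n-n_d$ and write $\mathbf 1_d,\mathbf 1_e\in\mathbb R^n$ for the indicators of the difficult and easy indices. The all-ones matrix is $J$.

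**Similarity graph and loss.** Let $A$ be a symmetric nonnegative matrix indexed by $\mathcal X$, with row sums $d_x>0$, and let $D=\operatorname{diag}(d_x)$. Positive pairs have law $w_{xx'}=A_{xx'}/\sum_{z}d_z$, with marginal $w_x$. The spectral contrastive loss of $f:\mathcal X\to\mathbb R^k$ is

$$
\mathcal L(f)=-2\sum_{x,x'}w_{xx'}f(x)^\top f(x')+\sum_{x,x'}w_xw_{x'}\big(f(x)^\top f(x')\big)^2 .
$$

A *minimizer* is a global minimizer over all $f$, as provided by the realizability assumption of Zhang et al.

Up to an additive constant, $\mathcal L(f)=\|\bar A-FF^\top\|_F^2$, where $\bar A=D^{-1/2}AD^{-1/2}$ and $F$ has rows $\sqrt{w_x}f(x)$ (HaoChen et al., 2021). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar A$. An *eigenfunction* is a solution of $A\phi=\lambda D\phi$. The positive semidefinite form of the Eckart–Young theorem gives the following.

**(F)** *The coordinates of a minimizer span the space $V=\operatorname{span}\{\phi_i:i\le k,\ \lambda_i>0\}$, for some $D$-orthogonal eigenbasis $(\phi_i)$ listed by decreasing eigenvalue. Every such eigenbasis arises from a minimizer.*

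**Errors.** A linear probe chooses one score function in $V$ per label and predicts the label $\hat y(x)$ with the largest score. Ties go to the smallest index. The *class error* is

$$\mathcal R(f)=\min_{\text{probes}}\ \Pr_{x\sim w}[\hat y(x)\ne y(x)].$$

We call $A$ an *augmentation graph* if $w$ is the law of two conditionally independent views of a random natural example $\bar x$. If $\bar x$ has label $y(\bar x)$, the *linear probing error* appearing in (1) is

$$\mathcal E(f)=\min_{\text{probes}}\ \Pr_{\bar x,x}[\hat y(x)\ne y(\bar x)].$$

Statements about $\mathcal R$ hold whether or not $A$ is an augmentation graph. For $\mathcal E$ we use the following assumption.

**Assumption 3.1 (Labeling error).** $A$ is an augmentation graph and $\Pr[y(x)\ne y(\bar x)]\le\delta$.

This is the recoverability assumption of Zhang et al., with the class of a view as the recovering classifier. Theorem 3.4 allows any other classifier. The assumption gives

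$$
\mathcal E(f)\le\delta+\mathcal R(f),\qquad p_\times:=\sum_{y(x)\ne y(x')}w_{xx'}\le2\delta. \tag{2}
$$

### 3.2 Modeling of Difficult Pairs

Fix $0<\beta<\gamma<\alpha<1$ and put $h=\gamma-\beta$. We consider

$$
A=A_0+E,\qquad A_0=(1-\alpha)I+(\alpha-\beta)\,I_K\otimes J_n+\beta J .
$$

The *pattern* $E$ is any symmetric matrix with entries in $[0,h]$ that is supported on pairs of difficult examples from different classes. It is *class-symmetric* if $E=(J_K-I_K)\otimes B$ for a symmetric matrix $B$. The graph without difficult examples has $B=0$. The model of Zhang et al. is the *uniform pattern* $B=h\mathbf 1_d\mathbf 1_d^\top$.

Easy examples have degree $c_2$ and difficult examples have degree in $[c_2,c_1]$, where

$$c_2=1-\alpha+n\alpha+nr\beta,\qquad c_1=c_2+rn_dh.$$

Our bounds are expressed through

$$
\kappa=\frac{n_d(\gamma-\beta)}{n(\alpha-\beta)}<1,\qquad L=\frac{n}{n_e}K\kappa,\qquad \nu=\frac{1-\alpha+n_e(\alpha-\beta)}{c_2}.
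$$

### 3.3 Exact Errors with and without Difficult Examples

For a class-symmetric pattern, define the $n\times n$ matrices

$$
S=(1-\alpha)I+(\alpha+r\beta)J+rB,\quad C=(1-\alpha)I+(\alpha-\beta)J-B,\quad D_0=\operatorname{diag}(S\mathbf 1).
$$

Let $\theta$ be the largest eigenvalue of $D_0^{-1}C$. This is the eigenvalue of the class directions. Let $j$ be the number of eigenvalues of $D_0^{-1}S$ in $[\theta,1)$, counted with multiplicity. These belong to the competing directions, which are blind to the class.

**Theorem 3.2 (Exact error).** *For every class-symmetric pattern and every $k\ge1$,*

$$
\max_{f\text{ a minimizer}}\mathcal R(f)=\frac{\min\{r,\ (K+j-k)_+\}}{K}.
$$

Computing $j$ for $B=0$ and for the uniform pattern gives our replacement for (1).

**Theorem 3.3 (Optimal error bounds).** *Under Assumption 3.1, every minimizer $f$ satisfies the following.*

*(a) Without difficult examples, $\mathcal E(f)\le\delta$ for all $k\ge r+1$.*

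*(b) With the uniform pattern,*

$$
\mathcal E(f)\le\begin{cases}\delta,&k\ge r+2,\\[3pt] \Big(1+2\,\dfrac{n_d(\gamma-\beta)}{n(\alpha-\beta)}\Big)\delta,&k=r+1.\end{cases}
$$

*Both constants in (b) are optimal. There are instances with $\delta\to0$ in which every classifier has error at least $\delta$ and, for $k=r+1$, some minimizer has $\mathcal E(f)\ge\delta+(2-o(1))\kappa\delta$.*

The next theorem does not require the labels to follow the classes of the graph.

**Theorem 3.4 (Arbitrary labels).** *Consider any augmentation graph and any classifier $g$ with $\Pr[g(x)\ne y(\bar x)]\le\delta$. If $\lambda\in(0,1)$ and $\lambda_i\le\lambda$ for all $i>k$, then every minimizer satisfies*

$$
\mathcal E(f)\le\frac{1+\sqrt\lambda}{1-\sqrt\lambda}\,\delta .
$$

*For the uniform pattern and $k\ge r+2$, one may take $\lambda=(1-\alpha)/c_2$.*

**Discussions.** The right side of (1) always exceeds $12\delta$. The bound of Theorem 3.3 is always below $3\delta$, and it needs no upper limit on $k$. For $k\ge r+2$ the classes are separated perfectly, so uniformly difficult examples enter the bound only through $\delta$.

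The bound of Theorem 3.4 is less than $4\delta/(1-\lambda)$. It therefore improves, for every $\lambda$, the bound $4\delta/(1-\lambda)+8\delta$ of HaoChen et al. (2021) from which (1) is derived. For the uniform pattern with $k\ge r+2$ it tends to $\delta$ as $n\alpha\to\infty$. The case $k=r+1$ has to be excluded here: if labels need not follow the classes, then (1) itself can fail at $k=r+1$ (Remark B.2).

The eigenvalue in (1) differs from ours for a specific reason. The Kronecker decomposition in the published proof has $I_{n_d}$ where the stated model has $J_{n_d}$, so it describes the pattern $B=h\operatorname{diag}(\mathbf 1_d)$. Theorem 3.2 covers both patterns, and we do not use that decomposition.

### 3.4 Matching Bounds for Arbitrary Patterns

A real difficult example need not resemble every other difficult example equally. We now allow any pattern, and define

$$
m=\min\Big\{1+\frac{L^2}{4(1+\nu L)},\ \frac{(1-\nu)L}{\nu}\Big\}.
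$$

**Theorem 3.5 (Upper bound).** *For every pattern, every $k$ and every minimizer $f$, some probe is correct on all easy examples outside at most $(K+m-k)_+$ classes. Consequently,*

$$
\mathcal R(f)\le\frac{(K+m-k)_+}{K}+\frac{n_dc_1}{nc_2}.
$$

*For class-symmetric patterns the last term can be omitted. For these patterns, if Assumption 3.1 holds, $k\ge K$ and $\delta_1:=2\delta K/r<1$, then also*

$$\mathcal E(f)\le\delta+\frac n{n_e}\cdot\frac{\kappa\,\delta_1}{1-\delta_1}.$$

The lower bound has two parameters: an integer $Q\ge2$, and a number $s$ that is $0$ or a prime. Put

$$
t=s^2+s+1,\qquad T=t\,Q^{1+\lceil\log_2(s+1)\rceil},\qquad \sigma=\begin{cases}1,&s=0,\\ s/t,&s>0.\end{cases}
$$

Let $n'=T\lfloor n_d/T\rfloor$ and $\nu'=\nu+(n_d-n')(\alpha-\beta)/c_2$.

**Theorem 3.6 (Lower bound).** *Suppose that*

$$(\sigma-\nu')\,r\kappa\,n'/n_d>Q, \tag{3}$$

*and put $m_-=t(Q-1)$. For every $k$ there is a pattern on which every minimizer satisfies*

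$$
\mathcal R(f)\ge\frac{\min\{r,\ (K+m_--k)_+\}}{K},
$$

*and every probe errs on at least this fraction of the easy examples.*

*If $m\ge5000$, $n_d\le n/2$, and $n_d$ is divisible by a certain integer depending only on $r$, then (3) can be satisfied with $m_-\ge m/600$.*

Thus $m$ has the right order uniformly in $\alpha,\beta,\gamma$. With many classes, the leading constants agree as well.

**Corollary 3.7 (Sharp threshold).** *Fix $\beta/\alpha$ and $\gamma/\alpha$, and assume $n\alpha\ge1/3$. Let $r\to\infty$, $n_d/n\to0$ and $n_d/r^3\to\infty$.*

*(a) If $K\kappa^2/4\to\xi\in[0,\infty]$ and $k/K\to\zeta\in[1,\infty)$, then*

$$
\sup_E\ \max_{f\text{ a minimizer}}\mathcal R(f)\ \longrightarrow\ \min\{1,\ (1+\xi-\zeta)_+\}.
$$

*The limit is the same with the best minimizer in place of the worst.*

*(b) Let $k^*$ be the least dimension in which, for every pattern and every minimizer, some probe is correct on all easy examples. If $K\kappa\to\infty$, then*

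$$k^*=K+(1+o(1))\,\frac{K^2\kappa^2}{4}.$$

*For $\alpha=1/(3n)$, both statements remain true when only augmentation graphs are allowed.*

**Discussions.** At $k=K$ the worst-case error is asymptotically $\min\{1,K\kappa^2/4\}$. It reaches chance level once the fraction of difficult examples is

$$\frac{n_d}{n}\approx\frac{2(\alpha-\beta)}{(\gamma-\beta)\sqrt K}.$$

In this regime most positive pairs join different classes. By (2), $\delta$ is then large and (1) exceeds one. The class error remains informative, since it is zero without difficult examples.

## 4 Theoretical Characterization of the Remedies

Zhang et al. show that several remedies improve their upper bound. Combined with Theorem 3.6, the statements below show an improvement in the error itself.

### 4.1 Sample Removal

Deleting the difficult examples leaves the graph $A_0$ with $n_e$ in place of $n$. Theorem 3.2 applies to it with $j=0$.

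**Corollary 4.1.** *For every pattern and every $k\ge K$, each minimizer trained on the easy examples alone has a probe that classifies all of them correctly.*

When (3) holds with $m_-\ge k-1$, there is a pattern on which training with all examples gives error $r/K$ on the same easy examples.

### 4.2 Margin Tuning

Margin tuning adds a margin $M_{xx'}$ to $f(x)^\top f(x')$ in the squared term of $\mathcal L$. By Theorem 4.2 of Zhang et al., the resulting loss is $\|\bar A-\bar M-FF^\top\|_F^2$ plus a constant, where $\bar M_{xx'}=\sqrt{w_xw_{x'}}M_{xx'}$. Following them, choose $\bar M=\bar A-A_0/c_2$. The minimizers are then those for $A_0$, with each $f(x)$ multiplied by a positive number. This rescaling changes no prediction, so Theorem 3.2 gives the following.

**Corollary 4.2.** *With these margins, $\mathcal R(f)=0$ for every pattern, every $k\ge K$ and every minimizer.*

### 4.3 Widening the Representation

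Both remedies require knowing which examples are difficult. Theorem 3.5 provides one that does not.

**Corollary 4.3.** *If $k\ge K+m$, every minimizer of the unmodified loss has a probe that is correct on all easy examples. For class-symmetric patterns it has a probe that is correct on all examples.*

In the example of Section 2, $k=4400$ suffices for every pattern.

## 5 Conclusion

We determined how much difficult examples cost a linear probe in the similarity graph model. Uniformly difficult examples cost at most one dimension, and the optimal error bound is $(1+2\kappa)\delta$. Arbitrarily arranged ones cost up to about $K^2\kappa^2/4$ dimensions and can erase all class information. The results concern population minimizers of the spectral loss. For patterns without class symmetry, our upper bound counts every difficult example as an error, and the exact error on those examples remains open.

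## Appendix A Related Works

**Error bounds for spectral contrastive learning.** The loss and the augmentation graph are due to HaoChen et al. (2021). The model of difficult examples and the remedies in Sections 4.1 and 4.2 are due to Zhang et al. (2026), which is the closest earlier work. They also discuss a possible lower bound under an additional assumption. HaoChen et al. (2022) obtain a class error quadratic in the cross-class mass, under a pointwise separation condition and in terms of a spectral gap. Shen et al. (2022) use explicit eigenvectors of a block model to study domain adaptation. The squared-error estimate in the proof of Theorem 3.4 is of the kind developed by Johnson et al. (2023) and Zhai et al. (2024). We add its conversion to classification error with leading constant one.

**Competition for feature dimensions.** It is known that irrelevant directions can crowd out useful ones. Saunshi et al. (2022) show this for nearly disjoint augmentations, and Xue et al. (2023) show it for linear models, where they recommend larger embeddings. Cai and Li (2015) illustrate how outlier nodes defeat spectral clustering. Our results quantify this mechanism for difficult examples.

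**Extremal eigenvalues.** Nikiforov (2015) proved that the $k$-th adjacency eigenvalue of an $N$-vertex graph is at most $N/(2\sqrt{k-1})$, and that this is asymptotically tight. Sivashankar et al. (2026) sharpen that bound. The first estimate in Lemma B.3 adapts Nikiforov's trace argument to degree normalization, and our constant $1/4$ has the same origin as his. Lemma B.4 borrows the idea of combining a block design with simplices from Steiner equiangular tight frames (Fickus et al., 2012).

## Appendix B Proofs

We use one standard construction. Suppose $A=\sum_{\bar x}v_{\bar x}v_{\bar x}^\top$ with nonzero, nonnegative vectors $v_{\bar x}$, and put $\mathrm{vol}=\sum_xd_x$. Draw $\bar x$ with probability $\|v_{\bar x}\|_1^2/\mathrm{vol}$, and draw its views from $v_{\bar x}/\|v_{\bar x}\|_1$. This realizes $A$ as an augmentation graph, with

$$\Pr[\bar x,x]=\|v_{\bar x}\|_1\,v_{\bar x}(x)/\mathrm{vol}. \tag{4}$$

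### B.1 Proofs Related to Section 3.3

**Lemma B.1.** *For a class-symmetric pattern, $\theta\in(0,1)$ is a simple eigenvalue of $D_0^{-1}C$, with an eigenvector $u>0$. The eigenfunctions with eigenvalue at least $\theta$ span a space of dimension $K+j$. This space is the direct sum of $\{z\otimes u:z\perp\mathbf 1\}$ and a $(1+j)$-dimensional space of functions of the form $\mathbf 1\otimes v$. Moreover,*

$$
\nu\le\theta\le\frac{1-\alpha}{c_2}+(\alpha-\beta)\sum_{a=1}^n\frac1{(D_0)_{aa}}. \tag{5}
$$

*Proof.* We have $D=I_K\otimes D_0$, and

$$A(\mathbf 1\otimes v)=\mathbf 1\otimes Sv,\qquad A(z\otimes v)=z\otimes Cv\quad(z\perp\mathbf 1).$$

So the spectrum consists of one copy of the spectrum of $D_0^{-1}S$ and $r$ copies of that of $D_0^{-1}C$. Since $h<\alpha-\beta$, we have $0<C<S$ entrywise. The matrix $D_0^{-1}S$ is stochastic. The Perron–Frobenius theorem now gives every claim except (5).

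The lower bound in (5) is the Rayleigh quotient of $\mathbf 1_e$. For the upper bound, $D_0^{-1/2}CD_0^{-1/2}$ is entrywise at most

$$\frac{1-\alpha}{c_2}I+(\alpha-\beta)D_0^{-1/2}JD_0^{-1/2},$$

whose largest eigenvalue is the right side of (5). ∎

**Proof of Theorem 3.2.** Let $\ell=\min\{r,(K+j-k)_+\}$. Each class has weight $1/K$.

*Upper bound.* If $\ell=r$, a constant prediction suffices. Otherwise, (F) and Lemma B.1 show that

$$Z=\{z\perp\mathbf 1:\ z\otimes u\in V\}$$

has dimension at least $r-\ell\ge1$. Let $p_i$ be the orthogonal projection onto $Z$ of the $i$-th standard basis vector. The $p_i$ span $Z$ and sum to zero. Hence the nonzero $p_i$ give at least $\dim Z+1$ distinct unit vectors $p_i/\|p_i\|$. Indeed, exactly $\dim Z$ such vectors would be linearly independent, and no positive combination of them could vanish.

Choose a set $\Gamma$ of $K-\ell$ classes whose unit vectors are distinct. Give class $i\in\Gamma$ the score $(p_i/\|p_i\|)\otimes u$, and give the other classes score zero. At a view $(i',a)$ with $i'\in\Gamma$, the score of $i\in\Gamma$ is $u_a\langle p_i,p_{i'}\rangle/\|p_i\|$. By Cauchy–Schwarz this is uniquely maximized at $i=i'$, where it is positive. Thus all classes in $\Gamma$ are classified correctly, and $\mathcal R(f)\le\ell/K$.

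*Lower bound.* Let $\ell\ge1$, so that $k\le K+j-\ell$. Begin the eigenbasis with the $1+j$ functions $\mathbf 1\otimes v$ of Lemma B.1. Continue with $r-\ell$ functions $z\otimes u$ satisfying $z\perp\mathbf 1$ and $z_1=\dots=z_{\ell+1}$. The corresponding minimizer has

$$f(1,a)=\dots=f(\ell+1,a)\quad\text{for every }a. \tag{6}$$

These $\ell+1$ views have equal weights, and a probe is correct on at most one of them. Hence $\mathcal R(f)\ge\ell/K$. ∎

**Proof of Theorem 3.3.** (a) For $B=0$, all eigenvalues of $D_0^{-1}S$ other than $1$ equal $(1-\alpha)/c_2<\nu\le\theta$. So $j=0$, and the claim follows from Theorem 3.2 and (2).

(b) Put $\bar\alpha=\alpha+r\beta$ and $p_0=nr\beta/c_2$. Zero-sum vectors supported on the easy indices are eigenvectors of $D_0^{-1}S$ with eigenvalue $(1-\alpha)/c_2$. Those supported on the difficult indices have eigenvalue $(1-\alpha)/c_1$. Both values are below $\theta$.

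On $\operatorname{span}\{\mathbf 1_e,\mathbf 1_d\}$, the matrix acts as a two-state chain with crossing probabilities $\bar\alpha n_d/c_2$ and $\bar\alpha n_e/c_1$. Its eigenvalues there are $1$ and

$$\mu=1-\bar\alpha n_d/c_2-\bar\alpha n_e/c_1.$$

Hence $j=1$ if $\mu\ge\theta$, and $j=0$ otherwise. This proves the bound for $k\ge r+2$.

Since $1-\nu=(n_d\bar\alpha+n_eK\beta)/c_2$, we have

$$
\mu-\nu=n_e\Big(\frac{K\beta}{c_2}-\frac{\bar\alpha}{c_1}\Big)=\frac{n_e(\alpha-\beta)}{c_1}\,(K\kappa p_0-1).
$$

By (5), $0\le\theta-\nu\le n_d(\alpha-\beta)/c_1$. Therefore

$$
K\kappa p_0\ge n/n_e\ \Longrightarrow\ j=1\ \Longrightarrow\ K\kappa p_0\ge1. \tag{7}
$$

Also, by (2),

$$2\delta\ge p_\times=\frac{n^2r\beta+rn_d^2h}{nc_2+rn_d^2h}\ge p_0.$$

For $k=r+1$ we conclude that $\mathcal R(f)\le j/K\le\kappa p_0\le2\kappa\delta$, and (2) gives the bound.

*Optimality.* Let $N\to\infty$ through the integers, and take

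$$
n=N^3,\quad n_d=2,\quad K=n(N+3),\quad \alpha=\tfrac12,\quad \beta=\frac1{2Nr},\quad h=\tfrac14 .
$$

Then $\kappa>1/n$, $\kappa\sim1/n$ and $p_0\ge1/(N+2)$. For $N\ge3$ this gives $K\kappa p_0\ge\frac{N+3}{N+2}\ge\frac n{n-2}$, so $j=1$ by (7). Thus, for $k=r+1$, some minimizer satisfies (6) with $\ell=1$.

Put $b=(\sqrt{\bar\alpha}-\sqrt{\alpha-\beta})/K$. We realize $A$ with three kinds of labeled vectors.

1. For each class $i$, take $\sqrt{\alpha-\beta}\,\mathbf 1_{\{y=i\}}+b\mathbf 1$, with label $i$. These contribute $(\alpha-\beta)I_K\otimes J_n+\beta J$.
2. For each label, and each set $X$ consisting of one difficult view from every class, take $(K2^K)^{-1/2}\mathbf 1_X$ with that label. These contribute $E$, together with $1/2=1-\alpha$ on the diagonal at each difficult view.
3. For each easy view $x$, take $\sqrt{1-\alpha}\,\mathbf 1_{\{x\}}$, with label $y(x)$.

By (4), for every $i\ne y(x)$,

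$$\mathrm{vol}\cdot\Pr[x,\ y(\bar x)=i]=n\sqrt{\bar\alpha}\,b+\tfrac12\mathbf 1[x\text{ is difficult}].$$

For $i=y(x)$, the left side exceeds this value by at least $n\sqrt{\bar\alpha(\alpha-\beta)}\sim n/2$. So $y(x)$ is the Bayes classifier. Let $\delta$ be its error. Since $\mathrm{vol}=K(nc_2+r)\sim Kn^2/2$ and $\sqrt{\bar\alpha}\,b\sim\beta/2$,

$$\delta=\frac{Kr\,(n^2\sqrt{\bar\alpha}\,b+1)}{\mathrm{vol}}\sim\frac1{2N}.$$

Under (6), every probe disagrees with $y(x)$ on at least $n$ views. Each disagreement adds at least $(1-o(1))\,n/(2\,\mathrm{vol})$ to the Bayes error. Hence $\mathcal E(f)-\delta\ge(1-o(1))/K$, and $1/K\sim N^{-4}\sim2\kappa\delta$. ∎

**Remark B.2.** In the last example, merge the labels $2,\dots,K$ into one. By symmetry, the classifier $g(x)=\min\{y(x),2\}$ has error $\delta'=2\delta/K$. A minimizer satisfying (6) has error at least $1/K-\delta'\sim N\delta'$. The inner fraction in (1) is at most $1/2$ here, so (1) would give $16\delta'$. Thus, at $k=r+1$, some agreement between labels and classes is needed for (1) to hold.

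**Proof of Theorem 3.4.** Let $Y$ be the one-hot vector of $y(\bar x)$, and let $\eta(x)=\mathbb E[Y\mid x]$. Normalize the eigenbasis in (F) in $L^2(w)$. The functions $\mathbb E[\phi_i(x)\mid\bar x]$ are orthogonal and have squared norms $\lambda_i$. Write them as $\sqrt{\lambda_i}\,\psi_i$, with $\psi_i=0$ when $\lambda_i=0$, and put $a_i=\mathbb E[Y\psi_i]$. Then

$$\eta=\sum_i\sqrt{\lambda_i}\,a_i\phi_i,\qquad\sum_i\|a_i\|^2\le1,$$

the latter by Bessel's inequality. Let $\hat\eta$ be the part of this expansion with $i\le k$. Its coordinates lie in $V$, and

$$
\mathbb E\|\eta-\hat\eta\|^2=\sum_{i>k}\lambda_i\|a_i\|^2\le\frac{\lambda}{1-\lambda}\sum_i(1-\lambda_i)\|a_i\|^2\le\frac\lambda{1-\lambda}\,\mathbb E\big[1-\|\eta\|^2\big]. \tag{8}
$$

Use the coordinates of $\hat\eta$ as scores. At a view $x$, let $\Delta=\eta_{g(x)}-\eta_{\hat y(x)}$, and let $\mathbf e_g$ be the one-hot vector of $g(x)$. With $\rho=\sqrt\lambda$, we claim that

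$$
\Delta\le\frac \rho{1-\rho}\|\eta-\mathbf e_g\|^2+\frac{1+\rho}{\rho}\|\eta-\hat\eta\|^2. \tag{9}
$$

This is clear if $\Delta\le0$. Otherwise, the two coordinates $g(x)$ and $\hat y(x)$ give $\|\eta-\mathbf e_g\|^2\ge(1-\Delta)^2/2$ and $\|\eta-\hat\eta\|^2\ge\Delta^2/2$. The right side of (9) is then at least

$$
\frac12\Big[\frac \rho{1-\rho}(1-\Delta)^2+\frac{1-\rho}\rho\Delta^2\Big]+\Delta^2\ \ge\ \Delta(1-\Delta)+\Delta^2=\Delta .
$$

Taking expectations in (9) and using (8),

$$
\mathbb E\Delta\le\frac \rho{1-\rho}\,\mathbb E\big[\|\eta-\mathbf e_g\|^2+1-\|\eta\|^2\big]=\frac{2\rho}{1-\rho}\,\mathbb E[1-\eta_{g(x)}]\le\frac{2\rho}{1-\rho}\,\delta .
$$

The probe has error at most $\delta+\mathbb E\Delta$, which proves the bound.

Now take the uniform pattern. Consider the functions $\phi$ that sum to zero on each class and on the set of all difficult views. They form a subspace of codimension at most $K+1$. On this subspace $\phi^\top E\phi=-\phi^\top(I_K\otimes B)\phi\le0$, so

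$$\phi^\top A\phi\le(1-\alpha)\|\phi\|^2\le\frac{1-\alpha}{c_2}\,\phi^\top D\phi.$$

By the Courant–Fischer theorem, $\lambda_{r+3}\le(1-\alpha)/c_2$. ∎

### B.2 Proofs Related to Section 3.4

**Lemma B.3.** *For every pattern and every $\lambda\in[\nu,1)$, the number $N$ of eigenvalues of $\bar A$ that are at least $\lambda$ satisfies*

$$N\le K+\min\Big\{1+\frac{L^2}{4(1+\lambda L)},\ \frac{(1-\lambda)L}{\lambda}\Big\}.$$

*Proof.* Put $G=n_e(\alpha-\beta)$ and $M=Kn_d$, so that $L=hM/G$. Let $e_x=\sum_{x'}E_{xx'}$ and $q_x=G+\lambda e_x$. Since $d_x=c_2+e_x$ and $\lambda\ge\nu$, we have $q_x\le\lambda d_x-(1-\alpha)$.

In the span of the top $N$ eigenfunctions, the functions that sum to zero on each class form a subspace of dimension at least $N-K$. On this subspace,

$$\phi^\top E\phi=\phi^\top A\phi-(1-\alpha)\|\phi\|^2\ge\sum_xq_x\phi(x)^2.$$

So the matrix $\tilde E=(E_{xx'}/\sqrt{q_xq_{x'}})$ has $N'\ge N-K$ eigenvalues that are at least $1$. It vanishes outside the difficult views. From now on we regard it as an $M\times M$ matrix and sum over difficult views only.

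*First bound.* Let $c=\lambda L$ and $\tau=h/(2+c)$. Replacing each $E_{xx'}$ by $E_{xx'}-\tau$ changes $\tilde E$ by a matrix of rank one, so at least $N'-1$ eigenvalues remain at least $1$. Take the squared Frobenius norm, and use $2/(q_xq_{x'})\le q_x^{-2}+q_{x'}^{-2}$ and $E_{xx'}^2\le hE_{xx'}$. This gives

$$
N'-1\le\sum_{x,x'}\frac{(E_{xx'}-\tau)^2}{q_xq_{x'}}\le\sum_x\frac{(h-2\tau)e_x+\tau^2M}{q_x^2}.
$$

Write $z=q_x/G$, so that $e_x=hM(z-1)/c$. The last numerator equals

$$h^2M\,\frac{(2+c)z-(1+c)}{(2+c)^2}\le\frac{h^2Mz^2}{4(1+c)},$$

where the inequality is equivalent to $\big((2+c)z-2(1+c)\big)^2\ge0$. Summing the $M$ terms yields $N'-1\le L^2/(4(1+c))$.

*Second bound.* Let $\Pi$ be the orthogonal projector onto the $N'$ leading eigenvectors of $\tilde E$. Since $\Pi\preceq\tilde E^2$,

$$
\sum_x\Pi_{xx}\frac{q_x}G\le\frac1G\sum_{x,x'}\frac{E_{xx'}^2}{q_{x'}}\le\frac hG\sum_{x'}\frac{e_{x'}}{q_{x'}}\le\frac L\lambda .
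$$

Since $E\preceq\operatorname{diag}(e_x)$,

$$
N'\le\operatorname{tr}(\Pi\tilde E)\le\sum_x\Pi_{xx}\frac{e_x}{q_x}=\frac1\lambda\Big(N'-\sum_x\Pi_{xx}\frac G{q_x}\Big).
$$

Thus $\sum_x\Pi_{xx}G/q_x\le(1-\lambda)N'$. As $N'=\sum_x\Pi_{xx}$, Cauchy–Schwarz gives $N'^2\le(1-\lambda)N'L/\lambda$. ∎

**Proof of Theorem 3.5.** Let $U$ be the span of the eigenfunctions with eigenvalue at least $\nu$. By Lemma B.3, $\dim U\le K+m$.

If $x,x'$ are distinct easy views of one class, then $\mathbf 1_{\{x\}}-\mathbf 1_{\{x'\}}$ is an eigenfunction with eigenvalue $(1-\alpha)/c_2<\nu$. By orthogonality, each function in $U$ is constant on the easy views of each class. Let $\pi:U\to\mathbb R^K$ record these constants.

The map $\pi$ is onto. Otherwise some nonzero $z\otimes\mathbf 1_e$ would be $D$-orthogonal to $U$, and its Rayleigh quotient would be below $\nu$. But that quotient equals

$$\nu+\frac{\beta n_e(\sum_iz_i)^2}{c_2\|z\|^2}\ge\nu.$$

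By (F), $V\cap U$ has codimension at most $(K+m-k)_+$ in $U$. So $\pi(V\cap U)$ has dimension at least $K-(K+m-k)_+$. It therefore projects onto $\mathbb R^\Gamma$ for some set $\Gamma$ of at least that many classes.

For $i\in\Gamma$, choose a score in $V\cap U$ that equals $1$ on the easy views of class $i$ and $0$ on those of the other classes in $\Gamma$. Give the remaining classes score zero. This probe is correct on all easy views of classes in $\Gamma$. The easy views of a class have weight at most $1/K$, and the difficult views have total weight at most $n_dc_1/(nc_2)$. This proves the general bound.

For a class-symmetric pattern, apply Lemma B.3 with $\lambda=\theta\ge\nu$. Together with Lemma B.1, it gives $j\le m$ and $j\le L(1-\theta)/\theta$. The first inequality and Theorem 3.2 remove the last term of the bound. Finally,

$$1-\theta\le\frac{\mathbf 1^\top(S-C)\mathbf 1}{\mathbf 1^\top S\mathbf 1}=\frac Kr\,p_\times\le\delta_1 .$$

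For $k\ge K$ we obtain $\mathcal R(f)\le j/K\le(L/K)\,\delta_1/(1-\delta_1)$, and (2) completes the proof. ∎

The lower bound needs two lemmas. The first supplies a pattern with many large eigenvalues. The second removes the dependence on the choice of minimizer.

**Lemma B.4.** *There is a symmetric $0/1$ matrix $H$ of order $T$ with the following properties. Its row sums are equal and at most $T/Q$. It has $t(Q-1)$ linearly independent zero-sum eigenvectors with eigenvalue $\sigma T/Q$.*

*Proof.* For $s=0$ take $H=I_Q$.

For prime $s$, take the projective plane over $\mathbb F_s$. It has $t$ points and $t$ lines. Each line has $s+1$ points, each point lies on $s+1$ lines, and distinct lines meet in exactly one point. Let $b=1+\lceil\log_2(s+1)\rceil$. On each line $\Lambda$, assign distinct vectors $v_{\Lambda,P}\in\{1\}\times\{0,1\}^{b-1}$ to its points $P$.

The vertices are the $T$ pairs $(\Lambda,\omega)$ with $\omega\in\mathbb Z_Q^b$. Such a vertex gives each $P\in\Lambda$ the color $\langle\omega,v_{\Lambda,P}\rangle\in\mathbb Z_Q$. For uniform $\omega$, the colors of two distinct points are independent and uniform, because their vectors have a $2\times2$ minor equal to $\pm1$. Join two vertices if their lines differ and they give the common point the same color. Every degree is $(t-1)Q^{b-1}\le T/Q$.

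Fix a point $P$ and a zero-sum function $\chi:\mathbb Z_Q\to\mathbb R$. Define $\psi(\Lambda,\omega)=\chi(\langle\omega,v_{\Lambda,P}\rangle)$ if $P\in\Lambda$, and $\psi(\Lambda,\omega)=0$ otherwise. Only lines $\Lambda'\ne\Lambda$ through $P$ contribute to $(H\psi)(\Lambda,\omega)$.

- If $P\notin\Lambda$, each such line meets $\Lambda$ at a point other than $P$, and it contributes zero by independence.
- If $P\in\Lambda$, each of the $s$ such lines contributes $Q^{b-1}\psi(\Lambda,\omega)$.

So $H\psi=sQ^{b-1}\psi=(\sigma T/Q)\psi$. Each point supplies $Q-1$ independent zero-sum eigenvectors, and those of distinct points are orthogonal, again by independence. ∎

**Lemma B.5.** *Suppose that a class-symmetric pattern has $B\ne0$ and that $D_0^{-1}S$ has at least $j'$ eigenvalues in $(\theta,1)$. Let $1\le\ell\le r$ and $k\le K+j'-\ell$, and put $\Gamma=\{1,\dots,\ell+1\}$. Multiply by $1-\epsilon$ every block of $E$ whose pair of classes lies outside $\Gamma\times\Gamma$. For all small enough $\epsilon>0$, every minimizer for the new pattern satisfies (6).*

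*Proof.* Let $\Omega$ be the $0/1$ matrix of the pairs $i\ne i'$ that are not both in $\Gamma$, and let $B'=\operatorname{diag}(B\mathbf 1)$. The new matrices are

$$A_\epsilon=A-\epsilon\,\Omega\otimes B,\qquad D_\epsilon=D-\epsilon\operatorname{diag}(\Omega\mathbf 1)\otimes B'.$$

Normalize $u$ so that $u^\top D_0u=1$. Put $b_0=u^\top Bu>0$ and $b_1=\theta\,u^\top B'u>0$.

Let $Z_\Gamma$ be the space of zero-sum vectors supported on $\Gamma$. For $z\in Z_\Gamma$ we have $\Omega z=0$, and so

$$A_\epsilon(z\otimes v)=z\otimes Cv,\qquad D_\epsilon(z\otimes v)=z\otimes\big(D_0-\epsilon(r-\ell)B'\big)v.$$

Hence $Z_\Gamma\otimes\mathbb R^n$ and its orthogonal complement are invariant under both matrices. Since $\theta$ is a simple eigenvalue of $D_0^{-1}C$, first-order perturbation shows that the largest eigenvalue on $Z_\Gamma\otimes\mathbb R^n$ is

$$\theta_\epsilon=\theta+\epsilon(r-\ell)b_1+O(\epsilon^2).$$

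An eigenfunction with eigenvalue above $\theta_\epsilon$ lies in the complement, so it takes the same values on all classes in $\Gamma$. By (F), it suffices to show that at least $K+j'-\ell$ eigenvalues exceed $\theta_\epsilon$.

Let $U_1$ be spanned by $1+j'$ unperturbed eigenfunctions with eigenvalues above $\theta$. Let

$$U_2=\{z\otimes u:\ z\perp\mathbf 1,\ z\text{ is constant on }\Gamma\},$$

which has dimension $r-\ell$. Write

$$A_\epsilon-\theta_\epsilon D_\epsilon=(A-\theta D)+\epsilon\Psi+O(\epsilon^2).$$

The matrix $A-\theta D$ is positive definite on $U_1$ and annihilates $U_2$. For nonzero $z\otimes u\in U_2$,

$$
\begin{aligned}
(z\otimes u)^\top\Psi(z\otimes u)&=b_1\,z^\top\operatorname{diag}(\Omega\mathbf 1)z-b_0\,z^\top\Omega z-(r-\ell)b_1\|z\|^2\\
&=(\ell b_1+b_0)\sum_{i\notin\Gamma}z_i^2+b_0\Big(\sum_{i\in\Gamma}z_i\Big)^2>0 .
\end{aligned}
$$

The cross terms between $U_1$ and $U_2$ are $O(\epsilon)$, so the Schur complement on $U_2$ is $\epsilon\Psi|_{U_2}+O(\epsilon^2)$. Thus, for small $\epsilon$, the form $A_\epsilon-\theta_\epsilon D_\epsilon$ is positive definite on $U_1\oplus U_2$. This space has dimension $K+j'-\ell$, and the Courant–Fischer theorem completes the proof. ∎

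**Proof of Theorem 3.6.** Put $B=h\,H\otimes J_{n'/T}$ on $n'$ of the difficult indices, and $B=0$ elsewhere. Let $R=rhn'/Q$. These $n'$ indices have a common degree $d\le c_2+R$, and all others have degree $c_2$. By Lemma B.4, $D_0^{-1}S$ has $m_-$ independent zero-sum eigenvectors with eigenvalue $(1-\alpha+\sigma R)/d$. This eigenvalue is below $1$, because only constant vectors have eigenvalue $1$.

Condition (3) says that $(\sigma-\nu')R>n(\alpha-\beta)$. By (5),

$$
d\theta\le\nu'(c_2+R)+n'(\alpha-\beta)=1-\alpha+n(\alpha-\beta)+\nu'R<1-\alpha+\sigma R .
$$

So at least $m_-$ eigenvalues lie in $(\theta,1)$.

Let $\ell=\min\{r,(K+m_--k)_+\}$. There is nothing to prove if $\ell=0$. Otherwise, Lemma B.5 with $j'=m_-$ gives a pattern on which every minimizer satisfies (6). For each $a$, the views $(i,a)$ with $i\in\Gamma$ have equal degrees, and these are at least the degrees of the views $(i,a)$ with $i\notin\Gamma$. Hence every probe errs on weight at least $\ell/K$, and on at least $\ell n_e$ of the $Kn_e$ easy views.

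For the last claim, put $L'=r\kappa$, so that $L/4\le L'\le L$. The assumption $m\ge5000$ forces $L'>32$. When $T$ divides $n_d$, condition (3) reads $(\sigma-\nu)L'>Q$. There are two cases.

*Case $\nu\ge1/16$.* Here $(1-\nu)L'\ge\nu m/4\ge m/64$. Take $s=0$ and $Q=\lceil m/64\rceil-1$. Then (3) holds and $m_-\ge m/64-2\ge m/600$.

*Case $\nu<1/16$.* Here $p:=\nu+2/L'<1/8$. By Bertrand's postulate there is a prime $s$ with $1/(8p)<s\le1/(4p)$, and then $\sigma>1/(2s)\ge2p$. So (3) holds with $Q=\lfloor\nu L'\rfloor+4$. Since $Q-1\ge pL'$,

$$m_-\ge\frac{L'}{64p}=\frac{L'^2}{64(2+\nu L')}\ge\frac{L^2}{2048(1+\nu L)}\ge\frac{m-1}{512}\ge\frac m{600}.$$

In both cases $s,Q<r$. It therefore suffices that $n_d$ be divisible by the finitely many values of $T$ with $s,Q<r$. ∎

**Proof of Corollary 3.7.** We have $L\sim K\kappa$, $m\le1+L^2/4$ and $c_1/c_2\le\gamma/\beta$. So Theorem 3.5 gives both upper bounds.

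The lower bound in (a) is trivial when $\xi=0$, so we may assume $K\kappa\to\infty$. Fix $\varepsilon\in(0,1/3)$ and take $Q=2$. By the prime number theorem there are primes $s\sim(1-\varepsilon)K\kappa/2$. Then $s=o(r)$ and $T=O(r^3)$, so $n'\sim n_d$. Also $\sigma\sim1/s$, while

$$\nu'\le\frac{1+n\alpha}{nr\beta}=O(1/r)=o(\sigma).$$

The left side of (3) thus tends to $2/(1-\varepsilon)>2$. Theorem 3.6 applies with $m_-\sim(1-\varepsilon)^2K^2\kappa^2/4$. Letting $\varepsilon\to0$ proves (a) and (b).

It remains to realize these graphs when $\alpha=1/(3n)$. Consider first the unperturbed pattern $E$, and build a random set $X$ of views as follows.

1. Choose a point $P$ and a color uniformly.
2. Assign the $s+1$ lines through $P$ to distinct classes, uniformly at random.
3. For each of these lines, choose a uniform view of its class among those whose vertex uses that line and gives $P$ the chosen color.

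The set $X$ is a clique of size $s+1$ in the support of $E$, and it contains each edge with the same probability. Hence a positive multiple of $\mathbb E[\mathbf 1_X\mathbf 1_X^\top]$ equals $E+\operatorname{diag}(e_x/s)$, where $e_x$ are the row sums of $E$. For large $r$,

$$e_x/s\le R/s\le2n\alpha=2/3<1-\alpha.$$

The pattern of Lemma B.5 is $(1-\epsilon)E+\epsilon E'$ with $E'$ nonnegative. The term $\epsilon E'$ can be produced by vectors supported on two views, at an arbitrarily small cost on the diagonal. The remaining diagonal of $A$, and the other two terms of $A_0$, are nonnegative combinations of outer products of indicator vectors. So the construction preceding (4) applies. ∎

**The example of Section 2.** Here $\kappa=0.1$, $L=125$ and $0.001198<\nu<0.0012$.

The first row of the table is Corollary 4.1. For the second row, $K\kappa p_0>99$, so $j=1$ by (7). The proof of Theorem 3.2 then gives the stated errors on the easy examples.

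For the third row, take $s=43$ and $Q=2$. Then $t=1893$ and $T=1893\cdot2^7=n_d$, and the left side of (3) exceeds $2.1$. For $k\le1894$ we have $\ell=r$, so Lemma B.5 leaves the pattern unchanged. A fraction $(t-1)/(2t)$ of its difficult pairs have similarity $\gamma$, and the rest have similarity $\beta$.

Finally $m<3400$, which gives the dimension quoted in Section 4.3.
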